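\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[top=3.4cm,bottom=3.6cm,left=2.4cm,right=2.4cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Txy}{T_{x,y}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}

\title[Quantitative MRI with unknown pulses]{Quantitative Magnetic Resonance Imaging with Unknown Pulses: Generic Uniqueness from Tissue Contrast}
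\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quantitative magnetic resonance imaging (qMRI) recovers the relaxation times $T_1$, $T_2$ and the proton density $\rho$ by fitting the Bloch equations to data. The magnetic field in these equations is normally taken as known, up to a few calibration maps. We show that tissue contrast can replace this knowledge. In the discrete Bloch dynamics with a known constant repetition time $TR$, we let every pulse act by an unknown rotation that is real-analytic in space and unrelated to the other pulses. Suppose that $e^{-TR/T_1}$ or $e^{-TR/T_2}$ is not a quotient of analytic functions; one edge between two tissues ensures this. Then, for almost every choice of nominal flip angles and phases, seven noise-free frames, each sampled on a $k$-space set of positive measure, determine $T_1$, $T_2$ and $|\rho|$ throughout the object. Conversely, if the relaxation maps are analytic, then all other analytic maps with values in a compact range fit the same data. The core of the proof is a global uniqueness theorem for two different tissues that share the same generic rotations, for which we also prove Lipschitz stability. Finally, we treat periodic Cartesian sub-sampling by a factor $s$ with unknown, spatially constant flip angles about a fixed axis. There, $19s+3$ frames generically determine both the object and the flip angles.
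\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context}
The goal of qMRI is to measure the proton density $\rho$ and the relaxation times $\theta=(T_1,T_2)$ at every point of a tissue slice. Magnetic resonance fingerprinting \cite{Ma} does so by applying a pseudo-random train of pulses and matching the response against simulated trajectories. Davies et al.\ \cite{Davies} placed this procedure in the framework of compressed sensing. Sbrizzi et al.\ \cite{Sbrizzi} and Dong, Hinterm\"uller and Papafitsoros \cite{DHP} replaced the matching by a single non-linear equation. In the notation of \cite{DHP} it reads
\begin{equation}\label{eq:intro}
P^{(\ell)}\mathcal F\big(\rho\,\Txy M_\ell(\theta)\big)=D^{(\ell)},\qquad \ell=1,\dots,L.
\end{equation}
Here $M_\ell(\theta)$ is the magnetization after the $\ell$-th pulse, $\Txy$ extracts its transverse part, $\mathcal F$ is the Fourier transform, and $P^{(\ell)}$ describes the sampling of $k$-space.

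All these methods need the map $\theta\mapsto M_\ell(\theta)$, and hence the magnetic field that acts on the tissue. That field differs from the programmed one, and the difference biases the result. For instance, errors in $T_2$ of more than $20\%$ are reported in \cite{BS} when the transmit field is not estimated. The usual remedy is to trust the programmed time course and to measure or fit a few static field maps \cite{BS,Cloos,Koerz}. Another is to learn the Bloch map from labelled examples \cite{DHP2}.

The mathematical theory also assumes a known excitation. Uniqueness and stability are obtained in \cite[Section 3.2]{DHP} for a given field, with all three components of the magnetization observed and without the factor $\rho$. The recovery guarantees in \cite{Davies} use a known Bloch response. Kaltenbacher \cite{Kal1,Kal2} proved uniqueness and linearized uniqueness results for the Bloch--Torrey equation, some of which include a static field inhomogeneity among the unknowns. In \cite{Kal1} the transmit field is assumed to be calibrated, and its identifiability is left for future work.

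In this paper we ask whether the field can be removed from the list of known quantities altogether. For a single voxel this is hopeless: each pulse contributes an unknown rotation, that is, three real unknowns, and only two real measurements. However, the field varies smoothly in space and the tissue does not. Different tissues therefore experience the same rotations, and one may hope that they calibrate each other.

\subsection{Our contribution}
We prove that they do. We work with the discrete Bloch dynamics of \cite{DHP} at a known constant repetition time. The true pulses are randomized in one of two ways: either the flip angles and the phases are random and $L\ge7$, or only the flip angles are random, consecutive pulse axes are not perpendicular, and $L\geq 13$. The uniqueness results hold with probability one for each fixed object. They are global, so no initial guess is involved.

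Our first result, Theorem \ref{thm:two}, concerns two voxels with different relaxation times that undergo the same unknown rotations. Their signals determine $T_1$, $T_2$ and $|\rho|$ in both voxels, with a Lipschitz estimate against all candidates in a compact parameter range. Five frames do not suffice for this, so the number seven is optimal up to one.

Our main result, Theorem \ref{thm:main}, concerns \eqref{eq:intro} in function space, with each frame sampled on a set of positive measure. The unknown rotations depend analytically on the position, and the tissue maps are merely measurable. If $e^{-TR/T_1}$ or $e^{-TR/T_2}$ is not a quotient of analytic functions, then the data determine $\theta$ and $|\rho|$ on the whole object. They also determine the action of all pulses but the last, up to the choice of a reference phase. In particular, a single edge between two tissues calibrates the entire slice. Proposition \ref{prop:converse} is a converse: if $\theta$ is analytic, then the data do not distinguish it from any other analytic map with values in a compact range. For spatially constant fields the two statements give an exact criterion, namely that $\theta$ is determined if and only if it is not constant.

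Our third result, Theorem \ref{thm:epi}, treats pixel images and the periodic Cartesian sub-sampling of \cite{DHP} at rate $1/s$. The pulses have a fixed axis and unknown, spatially constant flip angles. For almost every object and flip angle sequence, $19s+3$ frames determine both, at any resolution. The order $s$ cannot be improved even for known flip angles.

To our knowledge these are the first uniqueness theorems for qMRI in which the individual pulses are unknown. Several of the ideas have precedents. Smoothness of the transmit field is used empirically in \cite{Weiskopf} to separate it from tissue classes. Eliminating unknown rotations from planar projections is the principle of structure from motion \cite{Ullman}; in our problem the configuration is not rigid, and its law of deformation is the unknown. That two channels can compensate for an unknown common input is classical for linear systems \cite{Xu}. Counting constraints against parameters at generic inputs is in the spirit of \cite{Sontag} and of generic rigidity \cite{Connelly}.

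\subsection{Structure of the paper}
Section \ref{sec:model} introduces the model. Section \ref{sec:two} contains the uniqueness and stability analysis for two tissues. In Section \ref{sec:image} we pass to images and spatially varying fields, and Section \ref{sec:epi} deals with Cartesian sub-sampling. The Appendix treats a linearized recursion that is needed for stability.

\section{Background on the Bloch dynamics with unknown pulses}\label{sec:model}

\subsection{Discrete dynamics}
Fix $TR>0$. To $\theta=(T_1,T_2)\in(0,\infty)^2$ we associate
\[
a=e^{-TR/T_1},\qquad b=e^{-TR/T_2},\qquad d=1-a .
\]
With $M_e=(0,0,1)^\top$ and rotations $R_1,\dots,R_L\in SO(3)$, the magnetization is given by
\begin{equation}\label{eq:bloch}
M_0=-M_e,\qquad M_\ell=\diag(b,b,a)\,R_\ell M_{\ell-1}+d\,M_e .
\end{equation}
We identify the transverse plane with $\C$. A voxel of density $\rho\in\C$ emits the signal
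\begin{equation}\label{eq:signal}
X_\ell=\rho\,\Txy M_\ell=\rho\, b\;\Txy R_\ell M_{\ell-1}.
\end{equation}
Rotations about the $z$-axis commute with relaxation, so $R_\ell$ accounts both for the $\ell$-th pulse and for the precession that follows it.

Throughout, a tilde marks a \emph{candidate}, that is, a second choice of tissue parameters and rotations which is compared with the true one. Some ambiguities are unavoidable. The rotation $R_1$ enters only through $R_1M_e$. Moreover, if $S$ is the rotation about the $z$-axis given by a unit complex number $\eta$, then $\tilde\rho=\eta\rho$ and $\tilde R_\ell=S^{-1}R_\ell S$ produce the same signal as $\rho$ and $R_\ell$.

We describe the true rotations by Euler angles,
\begin{equation}\label{eq:euler}
R_\ell=R_z(\psi_\ell)R_x(\alpha_\ell)R_z(\phi_\ell),
\end{equation}
where
\[
R_x(\alpha)=\begin{pmatrix}1&0&0\\0&\cos\alpha&\sin\alpha\\0&-\sin\alpha&\cos\alpha\end{pmatrix},\qquad
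R_z(\phi)=\begin{pmatrix}\cos\phi&\sin\phi&0\\-\sin\phi&\cos\phi&0\\0&0&1\end{pmatrix}.
\]
The dynamics of \cite{DHP} is the case $\psi_\ell=-\phi_\ell$. Put $\chi_1=0$ and $\chi_\ell=\phi_\ell+\psi_{\ell-1}$ for $\ell\ge2$. This is the angle between consecutive pulse axes as seen by the spins. The vectors $m_\ell=R_z(-\psi_\ell)M_\ell$ satisfy
\begin{equation}\label{eq:reduced}
m_0=-M_e,\qquad m_\ell=\diag(b,b,a)\,R_x(\alpha_\ell)R_z(\chi_\ell)\,m_{\ell-1}+d\,M_e .
\end{equation}
One special sequence will be used repeatedly. For $\ell\geq3$ take $\alpha_1=\pi$, $\alpha_2=\dots=\alpha_{\ell-2}=0$ and $\alpha_{\ell-1}=\alpha$, and for $\ell=2$ take $\alpha_1=\pi+\alpha$. Then
\begin{equation}\label{eq:special}
m_{\ell-1}=(0,\;b\sin\alpha,\;a\cos\alpha+d)^\top .
\end{equation}

\subsection{Randomized pulse sequences}
We consider two designs for the true pulses.
\begin{itemize}
\item[(A)] $L\ge13$. The \emph{design angles} are $\alpha_1,\dots,\alpha_L$. The $\chi_\ell$ are fixed, and $\cos\chi_\ell\ne0$.
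\item[(B)] $L\ge7$. The design angles are $\alpha_1,\dots,\alpha_L$ and $\chi_2,\dots,\chi_L$.
\end{itemize}
Design (A) includes pulses about a fixed axis. Neither design restricts the rotations of a candidate.

Randomness enters only through algebraic independence. Let $\K$ be an algebraically closed field of characteristic zero. An \emph{angle} in $\K$ is a pair $(\cos\alpha,\sin\alpha)\in\K^2$ whose squares sum to one. To adjoin it to a subfield means to adjoin both entries. Angles are \emph{independent} over a subfield $\Bbbk$ if their cosines are algebraically independent over $\Bbbk$. Equivalently, no non-zero trigonometric polynomial with coefficients in $\Bbbk$ vanishes at them. If $\Bbbk\subset\C$ is countable, then almost every tuple of real angles is independent over $\Bbbk$, since there are countably many such polynomials and each vanishes on a null set.

\section{Two tissues as an inverse problem and its stability analysis}\label{sec:two}

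\subsection{Eliminating the rotations}
For use in Section \ref{sec:image} we formulate the two-tissue problem over a general field $\K$ as above. On a first reading one may take $\K=\C$ and $\OO_1=\OO_2=\R$. Scalar products on $\K^3$ are bilinear, and a rotation is an orthogonal matrix of determinant one. For $j=1,2$ we write $M^j_\ell$ and $\tilde M^j_\ell$ for the solutions of \eqref{eq:bloch} with data $(a_j,b_j,R)$ and $(\tilde a_j,\tilde b_j,\tilde R)$.

\begin{assumption}\label{ass:two}
There are subfields $\OO_1,\OO_2\subset\K$, each with its own ordering, such that:
\begin{itemize}
\item[(i)] $a_j,b_j,\tilde a_j,\tilde b_j$ lie in $\OO_j$, strictly between $0$ and $1$, and $(a_1,b_1)\neq(a_2,b_2)$.
\item[(ii)] The field $\OO_1\cap\OO_2$ contains the Euler angles of all $R_\ell$, the entries of all $\tilde R_\ell$, and the entries of a non-zero matrix $\eta=\left(\begin{smallmatrix}\eta_1&-\eta_2\\ \eta_2&\eta_1\end{smallmatrix}\right)$ for which
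\begin{equation}\label{eq:match}
\Txy R_\ell M^j_{\ell-1}=\eta\,\Txy\tilde R_\ell\tilde M^j_{\ell-1},\qquad j=1,2,\quad \ell=1,\dots,L.
\end{equation}
\item[(iii)] The true pulses follow design (A) or (B), and the design angles are independent over $\Bbbk$. Here $\Bbbk$ is the smallest algebraically closed subfield of $\K$ that contains $a_1,a_2,b_1,b_2$ and, in design (A), the angles $\chi_\ell$.
\end{itemize}
\end{assumption}

In this section $a=(a_1,a_2)^\top$, and similarly for the other parameters. The symbol $\bullet$ denotes the entrywise product. Choose $\nu\in\K$ with $\nu^2=\eta_1^2+\eta_2^2$. Then $\nu^2$ is positive in both orderings. The block matrix $S=\diag(\eta,\nu)$ satisfies $S^\top S=\nu^2\,\mathrm{Id}$ and commutes with relaxation.

Let $G_\ell$ be the $2\times2$ Gram matrix of $M^1_\ell,M^2_\ell$, let $\tilde G_\ell$ be that of $\tilde M^1_\ell,\tilde M^2_\ell$, and put
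\[
H_\ell=\nu^2\tilde G_\ell-G_\ell .
\]
All entries of $H_0$ equal $\nu^2-1$. By \eqref{eq:match}, the vectors $R_\ell M^j_{\ell-1}$ and $S\tilde R_\ell\tilde M^j_{\ell-1}$ have the same transverse part. Denote their third components by $w_j$ and $v_j$, suppressing the index $\ell$. Rotations preserve Gram matrices, and hence
\begin{equation}\label{eq:pulse}
H_{\ell-1}=vv^\top-ww^\top .
\end{equation}
The common transverse parts have the Gram matrix $G_{\ell-1}-ww^\top$. The relaxation step therefore gives
\begin{equation}\label{eq:relax}
H_\ell=B\bullet(G_{\ell-1}-ww^\top)+\tilde z\tilde z^\top-zz^\top,
\end{equation}
where
\[
B=\tilde b\tilde b^\top-bb^\top,\qquad z=a\bullet w+d,\qquad \tilde z=\tilde a\bullet v+\delta,\qquad \delta=\nu\tilde d .
\]
The rotations of the candidate have disappeared. Apart from the sign of $v$ at each step, only the five numbers
\[
\xi=(\tilde a_1,\tilde a_2,\tilde b_1,\tilde b_2,\nu)
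\]
remain, and by \eqref{eq:pulse} every pulse imposes the constraint $\det(H_{\ell-1}+ww^\top)=0$.

Let $p_j$ and $q_j$ be the second and third components of $R_z(\chi_\ell)m^j_{\ell-1}$. They do not depend on $\alpha_\ell$, and
\begin{equation}\label{eq:w}
w=-p\sin\alpha_\ell+q\cos\alpha_\ell .
\end{equation}

\begin{lemma}\label{lem:nondeg}
Under Assumption \ref{ass:two}, for $2\le\ell\le L$ we have $\det G_{\ell-1}\ne0$ and $\det(p,q)\neq0$.
\end{lemma}

\begin{proof}
In both designs $\cos\chi_\ell\ne0$, and the flip angles are independent over $\Bbbk(\chi_2,\dots,\chi_L)$. The two determinants are trigonometric polynomials in the flip angles over this field, so it suffices to show that they are not identically zero. At the sequence \eqref{eq:special} they equal $\Delta^2$ and $\Delta\cos\chi_\ell$, where
\[
\Delta=\sin\alpha\,\big[(b_1a_2-b_2a_1)\cos\alpha+(b_1d_2-b_2d_1)\big].
\]
The two coefficients in the bracket sum to $b_1-b_2$. If both vanished, we would get $b_1=b_2$ and then $a_1=a_2$, which is excluded.
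\end{proof}

\subsection{Uniqueness}
The candidate may depend on the true pulses, but its five parameters can only accommodate a few of them. The next proof makes this precise with transcendence degrees.

\begin{proposition}\label{prop:core}
Under Assumption \ref{ass:two} we have $\tilde a=a$, $\tilde b=b$ and $\nu^2=1$. Moreover, with $S=\diag(\eta,1)$,
\begin{equation}\label{eq:rot}
S\tilde R_1M_e=R_1M_e,\qquad S\tilde R_\ell S^{-1}=R_\ell\quad\text{for }2\le\ell\le L-1 .
\end{equation}
\end{proposition}

\begin{proof}
Let $t\le5$ be the transcendence degree of $\Bbbk(\xi)$ over $\Bbbk$. Let $K_\ell$ be the algebraic closure of the field generated by $\Bbbk$, $\xi$ and the design angles of index at most $\ell$. By \eqref{eq:reduced}, $G_\ell$ and $w$ have entries in $K_\ell$. Induction with \eqref{eq:pulse} and \eqref{eq:relax} shows the same for $v$ and $H_\ell$.

In Steps 1--3 we treat design (A), using only the bound $L\ge2t+3$ in place of $L\ge13$. Call the pulse $\ell$ \emph{free} if $\alpha_\ell$ does not lie in $K_{\ell-1}$. The degree $\trdeg(K_L/\Bbbk)$ is at least $L$, and it equals $t$ plus the number of free pulses. Hence at most $t$ pulses are not free.

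\smallskip\noindent\emph{Step 1: if the pulse $\ell\ge2$ is free, then $H_{\ell-1}=0$.}
By Lemma \ref{lem:nondeg} we can write $H_{\ell-1}=(p,q)\,h\,(p,q)^\top$ with a symmetric matrix $h$ over $K_{\ell-1}$. In view of \eqref{eq:w}, the constraint $\det(H_{\ell-1}+ww^\top)=0$ becomes
\[
\det h+h_{11}\cos^2\alpha_\ell+h_{22}\sin^2\alpha_\ell+2h_{12}\sin\alpha_\ell\cos\alpha_\ell=0 .
\]
As the pulse is free, this holds identically in $\alpha_\ell$. So $h=\lambda\,\mathrm{Id}$ with $\lambda^2+\lambda=0$.

Suppose that $\lambda=-1$. Then $vv^\top=-yy^\top$ with $y=p\cos\alpha_\ell+q\sin\alpha_\ell$. Now $y_1\in\OO_1$, and $v_1^2$ is $\nu^2$ times a square in $\OO_1$. Hence $y_1=0$. This is impossible, because $(p_1,q_1)\ne0$ and the pulse is free. Thus $\lambda=0$.

\smallskip\noindent\emph{Step 2: the tissue parameters.}
One of the $t+1$ pairs $(2,3),(4,5),\dots,(2t+2,2t+3)$ consists of free pulses, say $\ell$ and $\ell+1$. By Step 1, $H_{\ell-1}=H_\ell=0$. Then \eqref{eq:pulse} gives $v=\epsilon w$ with $\epsilon=\pm1$, and \eqref{eq:relax} gives
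\begin{equation}\label{eq:entry}
B^{jk}\big(G^{jk}_{\ell-1}-w_jw_k\big)+(\epsilon\tilde a_jw_j+\delta_j)(\epsilon\tilde a_kw_k+\delta_k)-(a_jw_j+d_j)(a_kw_k+d_k)=0
\end{equation}
for $j,k\in\{1,2\}$, identically in $\alpha_\ell$.

The trigonometric polynomials $1,w_1,w_2$ are linearly independent by Lemma \ref{lem:nondeg}. The product $w_jw_k$ is independent of them, since its coefficient of $e^{2\ii\alpha_\ell}$ is $(q_j+\ii p_j)(q_k+\ii p_k)/4$. This coefficient is non-zero because $p_j^2+q_j^2>0$ in $\OO_j$ for both $j$. Comparing coefficients in \eqref{eq:entry}, we find
\[
B=\tilde a\tilde a^\top-aa^\top,\qquad \epsilon\,\tilde a\delta^\top=ad^\top,\qquad B\bullet G_{\ell-1}=dd^\top-\delta\delta^\top .
\]
The second identity yields $\tilde a=\kappa a$ and $\delta=\epsilon d/\kappa$ for some $\kappa\ne0$. The other two then give
\[
(\kappa^2-1)\diag(a)\,G_{\ell-1}\diag(a)=(1-\kappa^{-2})\,dd^\top .
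\]
The right-hand side is singular and $G_{\ell-1}$ is not, so $\kappa^2=1$. Since $\kappa=\tilde a_1/a_1$ is positive in $\OO_1$, we get $\kappa=1$. Hence $\tilde a=a$, $\nu=\epsilon$ and $B=0$. Positivity in $\OO_j$ gives $\tilde b_j=b_j$.

\smallskip\noindent\emph{Step 3: the rotations.}
The choice of the root $\nu$ was arbitrary, so we now take $\nu=1$. By Step 2 we have $t=0$, and all pulses are free. Hence $H_\ell=0$ for $0\le\ell\le L-1$. For $1\leq\ell\le L-1$, the diagonals of \eqref{eq:pulse} and \eqref{eq:relax} give $v_j^2=w_j^2$ and $(a_jv_j+d_j)^2=(a_jw_j+d_j)^2$, so that $v=w$. This means that $S\tilde R_\ell\tilde M^j_{\ell-1}=R_\ell M^j_{\ell-1}$, and therefore $S\tilde M^j_\ell=M^j_\ell$.

The case $\ell=1$ is the first claim in \eqref{eq:rot}. For $2\le\ell\le L-1$, the rotations $S\tilde R_\ell S^{-1}$ and $R_\ell$ agree on $M^1_{\ell-1}$ and $M^2_{\ell-1}$, and hence on their cross product. These three vectors have determinant $\det G_{\ell-1}\ne0$, so the rotations are equal.

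\smallskip\noindent\emph{Step 4: design (B).}
It suffices to show that $t\le1$. Indeed, we can then adjoin the angles $\chi_\ell$ to $\Bbbk$ and apply Steps 1--3, as $L\geq5$.

We start with an observation. Suppose that $H_\ell=0$ and $w_j\notin K_{\ell-1}$. Insert $v_j^2=w_j^2+H^{jj}_{\ell-1}$ into the diagonal of \eqref{eq:relax}. Since $\tilde a_j\delta_j\ne0$, this expresses $v_j$ as a polynomial in $w_j$ over $K_{\ell-1}$. The polynomials $v_j-w_j$ and $v_j+w_j$ have a constant product and are not both constant, so one of them is zero. Comparing the coefficients of $w_j$ and $w_j^2$ in \eqref{eq:relax}, we obtain a sign $\epsilon_j$ with
\begin{equation}\label{eq:tight}
v_j=\epsilon_jw_j,\qquad \epsilon_j\nu\,\tilde a_j(1-\tilde a_j)=a_jd_j,\qquad \tilde b_j^2=\tilde a_j^2+b_j^2-a_j^2 .
\end{equation}
In particular $\tilde a_j$ and $\tilde b_j$ are algebraic over $\Bbbk(\nu)$. It thus remains to find $\ell$ with
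\begin{equation}\label{eq:goal}
H_\ell=0,\qquad w_1\notin K_{\ell-1},\qquad w_2\notin K_{\ell-1}.
\end{equation}

Next, $K_\ell$ is the algebraic closure of $K_{\ell-1}(w_1,w_2)$. For $\ell=1$ this holds because $w_1=w_2=-\cos\alpha_1$. For $\ell\ge2$ we have $w_j=n\cdot m^j_{\ell-1}$ with the unit vector
\[
n=(\sin\alpha_\ell\sin\chi_\ell,\,-\sin\alpha_\ell\cos\chi_\ell,\,\cos\alpha_\ell)^\top .
\]
Expand $n$ in the basis formed by $m^1_{\ell-1}$, $m^2_{\ell-1}$ and their cross product. The first two coefficients are $G_{\ell-1}^{-1}w$, and $n\cdot n=1$ fixes the square of the third. Hence $n$, and with it $\alpha_\ell$ and $\chi_\ell$, is algebraic over $K_{\ell-1}(w_1,w_2)$.

Put $f_1=1-\trdeg(K_1/K_0)$ and $f_\ell=2-\trdeg(K_\ell/K_{\ell-1})$ for $\ell\ge2$. The $2L-1$ design angles are independent, so $\sum_\ell f_\ell\le t\le5$. Consider the inequalities
\begin{equation}\label{eq:count}
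f_1\ge\mathbf 1[H_1=0],\qquad f_\ell\ge\mathbf 1[H_{\ell-1}\ne0]+\mathbf 1[H_\ell=0]\quad(2\le\ell\le L).
\end{equation}
Their right-hand sides sum to at least $L-1\ge6$, so one of them fails. If it is the first, then \eqref{eq:goal} holds with $\ell=1$.

Suppose that the inequality fails at $\ell\ge2$. If $H_{\ell-1}\ne0$, then $\det(H_{\ell-1}+ww^\top)=0$ is a non-trivial equation for $w$ over $K_{\ell-1}$, and so $f_\ell\ge1$. Failure therefore forces $H_\ell=0$, and either $f_\ell=0$, or $f_\ell=1$ and $H_{\ell-1}\ne0$. In the first case \eqref{eq:goal} holds. In the second case we may assume $w_1\notin K_{\ell-1}$. If $w_2$ were in $K_{\ell-1}$, then so would be $v_2$. By \eqref{eq:pulse} and \eqref{eq:tight} we have $H^{12}_{\ell-1}=w_1(\epsilon_1v_2-w_2)$, which would force $v=\epsilon_1w$ and hence $H_{\ell-1}=0$. So \eqref{eq:goal} holds in this case too.
\end{proof}

\subsection{Stability}
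We return to real parameters. Let $C_{ad}\subset(0,\infty)^2$ be compact and let $\rho_{\max}>0$.

\begin{theorem}\label{thm:two}
Let $\theta^1\ne\theta^2$ lie in $C_{ad}$, and let $0<|\rho_j|\le\rho_{\max}$. For almost every choice of the design angles in (A) or (B) there is a constant $C$ such that
\begin{equation}\label{eq:lip}
\sum_{j=1}^2\Big(|\tilde\theta^j-\theta^j|+\big||\tilde\rho_j|-|\rho_j|\big|\Big)\le C\max_{j,\ell}|\tilde X^j_\ell-X^j_\ell|
\end{equation}
for all $\tilde\theta^j\in C_{ad}$, all $|\tilde\rho_j|\le\rho_{\max}$ and all $\tilde R\in SO(3)^L$. The constant depends on the true parameters and rotations, on $C_{ad}$ and on $\rho_{\max}$.
\end{theorem}

\begin{proof}
Take design angles that are independent over the countable field $\Bbbk\subset\C$. Write $\mathrm{err}$ for the sum and $\mathrm{res}$ for the maximum in \eqref{eq:lip}. Put $g=\Txy R_1M_0$ and $\tilde g=\Txy\tilde R_1M_0$. Then $X^j_1=\rho_jb_jg$ and $|g|=|\sin\alpha_1|\ne0$.

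Suppose first that $\mathrm{res}=0$. The first frame shows that $\tilde\rho_j\tilde b_j/(\rho_jb_j)$ equals $\eta:=g/\tilde g$ for both $j$. Dividing \eqref{eq:signal} by $\rho_jb_j$ gives \eqref{eq:match}, and Proposition \ref{prop:core} yields $\mathrm{err}=0$.

Now suppose that \eqref{eq:lip} fails for every $C$. Then $\mathrm{res}/\mathrm{err}\to0$ along a sequence of candidates. Since $\mathrm{err}$ is bounded, $\mathrm{res}\to0$, and by compactness we may assume that the candidates converge to one with $\mathrm{res}=0$. Along the sequence put $\eta=g/\tilde g$ and $\nu=|\eta|$, and define $\xi$, $H_\ell$ and $v$ as before. We have $\tilde\rho_j\tilde b_j/(\rho_jb_j)=\eta+O(\mathrm{res})$. Hence \eqref{eq:match}, \eqref{eq:pulse} and \eqref{eq:relax} hold up to errors $O(\mathrm{res})$.

Applied to the limit, Proposition \ref{prop:core} and its Step 3 show that $\xi\to\xi^*=(a,b,1)$, and that $v\to w$ for $\ell\le L-1$. Put $\tau=|\xi-\xi^*|$. Since $\mathrm{err}=O(\tau+\mathrm{res})$, we eventually have $\tau>0$, and $\mathrm{res}/\tau\to0$. Along a subsequence, $(\xi-\xi^*)/\tau$ converges to some $\dot\xi=(\dot a,\dot b,\dot\nu)\ne0$.

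By \eqref{eq:w} and Lemma \ref{lem:nondeg}, no $w_j$ vanishes. So the relation $(v_j-w_j)(v_j+w_j)=H^{jj}_{\ell-1}+O(\mathrm{res})$ and \eqref{eq:relax} show inductively that $(v-w)/\tau$ and $H_\ell/\tau$ have limits $\dot v$ and $\dot H_\ell$ for $\ell\le L-1$. All entries of $\dot H_0$ equal $2\dot\nu$, and for $1\le\ell\le L-1$
\begin{equation}\label{eq:lin}
\dot H_{\ell-1}=\dot vw^\top+w\dot v^\top,\qquad
\dot H_\ell=\dot B\bullet(G_{\ell-1}-ww^\top)+\dot zz^\top+z\dot z^\top,
\end{equation}
where $\dot B=\dot bb^\top+b\dot b^\top$, $\dot z=\dot a\bullet w+a\bullet\dot v+\dot\delta$ and $\dot\delta=\dot\nu d-\dot a$. In the Appendix we show that \eqref{eq:lin} forces $\dot\xi=0$. This is a contradiction.
\end{proof}

\begin{remark}\label{rem:approx}
The two voxels need not see exactly the same field. Suppose that their true rotations are within $h$ of a sequence $R$ as in Theorem \ref{thm:two}, and that their candidate rotations are within $h$ of each other. The signal is Lipschitz continuous in the rotations, so $\mathrm{err}\le C'(\mathrm{res}+h)$. For fields with a given Lipschitz constant in space, and adjacent voxels at an interface, $h$ is of the order of the voxel size.
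\end{remark}

\begin{remark}\label{rem:five}
Five frames are not enough. Take $\rho_j>0$. The tissue parameters, $R_1M_e$ and $R_2,\dots,R_L$ form a manifold of dimension $3L+5$. Since $X_1^2$ is a positive multiple of $X^1_1$, the data lie in a set of dimension $4L-1$, which is smaller if $L\le5$. The forward map is analytic, so it has constant rank near almost every point, and there its fibres have positive dimension. For fixed tissue parameters the data fix each $w_j$ up to sign, and hence fix the rotations locally. So the tissue parameters vary along these fibres.
\end{remark}

\section{An integrated model with an unknown magnetic field}\label{sec:image}

\subsection{The qMRI-operator}
Let $\Omega\subset\R^2$ be bounded, open and connected. Let $\A$ be an algebra of real measurable functions on $\Omega$ which contains the constants, and whose non-zero elements are non-zero almost everywhere. Its field of fractions is denoted by $\F$. The main examples are the real-analytic functions and the constants.

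We call $(\rho,\theta,R)$ \emph{admissible} if $\rho\in L^\infty(\Omega;\C)$, if $\theta:\Omega\to(0,\infty)^2$ is measurable, and if the maps $R_\ell:\Omega\to SO(3)$ have entries in $\A$. With $X_\ell$ defined pointwise by \eqref{eq:signal}, the qMRI-operator is
\[
Q(\rho,\theta,R)=\big\{P^{(\ell)}\mathcal FX_\ell\big\}_{\ell=1}^L,
\]
where $P^{(\ell)}$ is the restriction to a subset of $k$-space of positive measure. The \emph{object} is the set $\Omega_0=\{\rho\ne0\}$, which we assume to have positive measure.

The experimenter chooses a vector $u$ of nominal angles, which lies in $\R^L$ in design (A) and in $\R^{2L-1}$ in design (B). The tissue experiences a distorted version of these angles.

\begin{assumption}\label{ass:field}
For every $u$, the true rotations $R(u)$ have the form \eqref{eq:euler}, and the sines and cosines of their Euler angles belong to $\A$. Moreover,
\[
\alpha_\ell(r)=u_\ell\,\beta_\ell(r),\qquad
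\chi_\ell(r)=\begin{cases}\chi^0_\ell(r)&\text{in design (A)},\\ \chi^0_\ell(r)+u_{L+\ell-1}&\text{in design (B)},\end{cases}
\]
the second formula for $\ell\geq2$. The functions $\beta_\ell$ and $\chi_\ell^0$ are measurable and do not depend on $u$. Almost everywhere we have $\beta_\ell\ne0$ and, in design (A), $\cos\chi^0_\ell\ne0$.
\end{assumption}

\begin{assumption}\label{ass:contrast}
At least one of the functions $a=e^{-TR/T_1}$ and $b=e^{-TR/T_2}$ does not agree almost everywhere on $\Omega_0$ with an element of $\F$.
\end{assumption}

\begin{remark}
Assumption \ref{ass:field} only says how the true field is randomized. None of $u$, $\beta_\ell$, $\chi^0_\ell$ is known to the reconstruction. If $\A$ consists of the constants, Assumption \ref{ass:contrast} says that $\theta$ is not constant on the object. If $\A$ consists of the analytic functions, it holds as soon as $T_1$ or $T_2$ is constant on a part of the object of positive measure, but not on all of it. It also holds if $T_1$ or $T_2$ jumps across a $C^1$ arc inside the object. Indeed, a quotient of analytic functions is meromorphic along almost every line, and so has no finite jump there.
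\end{remark}

\subsection{Why one edge is enough}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:field} and \ref{ass:contrast} hold. Then for almost every $u$ the following is true. If $(\tilde\rho,\tilde\theta,\tilde R)$ is admissible and
\[
Q(\tilde\rho,\tilde\theta,\tilde R)=Q(\rho,\theta,R(u)),
\]
then $\tilde\theta=\theta$ almost everywhere on $\Omega_0$. Moreover, there is a function $\eta$ with $|\eta|=1$ such that $\tilde\rho=\eta\rho$ and \eqref{eq:rot} hold almost everywhere on $\Omega$.
\end{theorem}

Theorem \ref{thm:two} cannot be applied directly, since no two points of $\Omega$ need to see the same field. Instead we construct two generalized points which agree on $\F$, and hence on every admissible field, but which see different tissues. Let $\MM$ be the algebra of real measurable functions on $\Omega_0$ modulo null sets. Restriction embeds $\F$ into $\MM$.

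\begin{lemma}\label{lem:points}
Let $f\in\MM\setminus\F$. There are an algebraically closed field $\K\supset\F$ and homomorphisms of $\F$-algebras $\sigma_1,\sigma_2:\MM\to\K$ with $\sigma_1(f)\ne\sigma_2(f)$. Each image $\OO_j=\sigma_j(\MM)$ is a field, and it has an ordering in which $\sigma_j(h)>0$ whenever $h>0$ almost everywhere.
\end{lemma}

\begin{proof}
The elements $1$ and $f$ are linearly independent over $\F$, so $f\otimes1-1\otimes f\neq0$ in $\MM\otimes_\F\MM$. The algebra $\MM$ is reduced, that is, it has no non-zero nilpotent elements. Over a field of characteristic zero, the tensor product of two reduced commutative algebras is reduced \cite[Chapter V, \S15]{Bourbaki}. Hence some prime ideal of $\MM\otimes_\F\MM$ does not contain $f\otimes1-1\otimes f$. Let $\K$ be an algebraic closure of the field of fractions of the quotient by this ideal. Let $\sigma_1(h)$ and $\sigma_2(h)$ be the images of $h\otimes1$ and $1\otimes h$.

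For $h\in\MM$, let $h'$ equal $1/h$ where $h\ne0$, and $0$ elsewhere. Then $h=h^2h'$, so $\OO_j$ is a field. The set of squares in $\OO_j$ is closed under sums and products, because this is so in $\MM$. It does not contain $-1$, because $1+h^2$ is invertible in $\MM$. It contains $\sigma_j(h)$ or $-\sigma_j(h)$, because $(h-|h|)(h+|h|)=0$. It is therefore the set of non-negative elements of an ordering. Finally, a function that is positive almost everywhere is an invertible square in $\MM$.
\end{proof}

Once the rotations have been identified, we need the following fact about a single voxel.

\begin{lemma}\label{lem:known}
Fix $\theta$ and real angles with $\cos\chi_\ell\neq0$ for $\ell\le4$. Let $\alpha_1,\dots,\alpha_4$ be independent over $\Bbbk=\mathbb Q(a,b,\chi_2,\chi_3,\chi_4)$. If, with the same rotations on both sides,
\[
\Txy R_\ell M_{\ell-1}(\tilde\theta)=\Txy R_\ell M_{\ell-1}(\theta)\quad\text{for }\ell\le4,
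\]
then $\tilde\theta=\theta$.
\end{lemma}

\begin{proof}
Let $2\le\ell\le4$. Let $p,q$ and $\tilde p,\tilde q$ be the last two components of $R_z(\chi_\ell)m_{\ell-1}$ for $\theta$ and for $\tilde\theta$. The hypothesis at $\ell-1$ and at $\ell$ gives
\[
\tilde p=(\tilde b/b)\,p,\qquad(\tilde p-p)\cos\alpha_\ell+(\tilde q-q)\sin\alpha_\ell=0 .
\]
By \eqref{eq:special} and independence, $p\ne0$. If $\tilde b\ne b$, it follows successively that $\alpha_2,\alpha_3,\alpha_4$ are algebraic over $\Bbbk(\tilde a,\tilde b,\alpha_1)$. This is impossible, since that field has transcendence degree at most three over $\Bbbk$. So $\tilde b=b$. For $\ell=2$ we then get $0=\tilde q-q=(a-\tilde a)(1+\cos\alpha_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:points} to one of $a,b$ that is not in $\F$. Put $a_j=\sigma_j(a)$ and $b_j=\sigma_j(b)$, so that $(a_1,b_1)\ne(a_2,b_2)$. Define $\Bbbk\subset\K$ as in Assumption \ref{ass:two}(iii). This field is countable, and it depends neither on $u$ nor on the candidate.

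\smallskip\noindent\emph{Step 1: choice of $u$.}
The design angles are angles in $\F\subset\K$. We claim that they are independent over $\Bbbk$ for almost every $u$. A dependence is a relation $\sum_ic_iE_i=0$ with $c_i\in\Bbbk$ and $c_1=1$, where the $E_i\in\F$ are distinct members of the standard real basis of trigonometric polynomials, evaluated at the design angles. There are countably many possible relations, so it suffices to exclude one.

Choose an $\F$-linear map $\Lambda:\K\to\F$ with $\Lambda(1)=1$. If the relation holds for some $u$, then
\[
\Phi(r,u):=\sum_i\Lambda(c_i)(r)\,E_i(r,u)=0\quad\text{for almost every }r .
\]
For almost every fixed $r$, the design angles at $r$ are a bijective affine function of $u$. Hence $\Phi(r,\cdot)$ is a non-zero analytic function and vanishes only on a null set. By Fubini's theorem the relation holds only for a null set of $u$. This proves the claim.

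Next consider the set of pairs $(r,u)$ at which $\theta(r)$ and the angles at $r$ violate the conditions in the first two sentences of Lemma \ref{lem:known}. This set is measurable, since it is described by countably many polynomial equations and inequations with integer coefficients. Its section at almost every $r$ is a null set. So for almost every $u$, these conditions hold at almost every $r$. We fix a $u$ with both properties.

\smallskip\noindent\emph{Step 2: the field.}
The function $\tilde X_\ell-X_\ell$ is bounded and has bounded support. Its Fourier transform is thus analytic, and it vanishes on a set of positive measure. Hence $\tilde X_\ell=X_\ell$ almost everywhere.

The functions $g=\Txy R_1M_0$ and $\tilde g=\Txy\tilde R_1M_0$ have components in $\A$, and $g\ne0$ by Step 1. From $\tilde\rho\tilde b\tilde g=\rho bg$ we get $\tilde g\ne0$. So $\eta=g/\tilde g$ has components in $\F$, and $\tilde\rho\tilde b=\eta\rho b$. Dividing \eqref{eq:signal} by $\rho b$ gives
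\begin{equation}\label{eq:matchM}
\Txy R_\ell M_{\ell-1}=\eta\,\Txy\tilde R_\ell\tilde M_{\ell-1}\quad\text{almost everywhere on }\Omega_0 .
\end{equation}
This is a polynomial identity between $a,b,\tilde a,\tilde b\in\MM$ with coefficients in $\F$. Applying $\sigma_j$ gives \eqref{eq:match} with $\tilde a_j=\sigma_j(\tilde a)$ and $\tilde b_j=\sigma_j(\tilde b)$. By Lemma \ref{lem:points} and Step 1, Assumption \ref{ass:two} is satisfied. Proposition \ref{prop:core} now gives $|\eta|^2=1$ and \eqref{eq:rot}. These are identities between elements of $\F$, so they hold almost everywhere on $\Omega$.

\smallskip\noindent\emph{Step 3: the tissue.}
By \eqref{eq:rot}, for $\ell\le L-1$ the vectors $S\tilde M_\ell$ solve \eqref{eq:bloch} with the parameter $\tilde\theta$ and the true rotations. So \eqref{eq:matchM} and Lemma \ref{lem:known} give $\tilde\theta=\theta$ almost everywhere on $\Omega_0$. Finally, $\tilde\rho\tilde b=\eta\rho b$ gives $\tilde\rho=\eta\rho$, both on $\Omega_0$ and off it.
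\end{proof}

\subsection{Why contrast is needed}
If the tissue is as regular as the field, uniqueness fails completely, however many frames are recorded.

\begin{proposition}\label{prop:converse}
Let $\A$ consist of the analytic functions or of the constants. Let $L$ be arbitrary, and let $(\rho,\theta,R)$ be admissible with $T_1,T_2\in\A$. Then every $\tilde\theta:\Omega\to C_{ad}$ with components in $\A$ is part of an admissible triple with $Q(\tilde\rho,\tilde\theta,\tilde R)=Q(\rho,\theta,R)$.
\end{proposition}

\begin{proof}
Let $\nu>0$ be a large constant. Put $\tilde\rho=\nu\rho b/\tilde b$ and $\zeta_\ell=\nu^{-1}\Txy R_\ell M_{\ell-1}$. Since $|M_{\ell-1}|\le\ell$, we have $|\zeta_\ell|\le L/\nu$. Starting from $Z_0=M_e$, define
\[
N_\ell=\Big(\zeta_\ell,\ \sqrt{|Z_{\ell-1}|^2-|\zeta_\ell|^2}\Big)^\top,\qquad Z_\ell=\diag(\tilde b,\tilde b,\tilde a)N_\ell+\tilde dM_e .
\]
We have $|Z_\ell-M_e|\le|N_\ell-M_e|$. By induction, for large $\nu$ all these vectors are well defined, have entries in $\A$, and are uniformly close to $M_e$.

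Let $\Sigma(n)$ be the reflection in the plane orthogonal to $n$. Since $|N_\ell|=|Z_{\ell-1}|$, the rotation $\Sigma(N_\ell)\Sigma(N_\ell+Z_{\ell-1})$ maps $Z_{\ell-1}$ to $N_\ell$, and its entries lie in $\A$. Take it as $\tilde R_\ell$, multiplied on the right by $R_x(\pi)$ if $\ell=1$. Then $\tilde M_\ell=Z_\ell$ for $\ell\geq1$, and $\tilde X_\ell=\tilde\rho\tilde b\zeta_\ell=X_\ell$.
\end{proof}

\section{Cartesian sub-sampled data}\label{sec:epi}

\subsection{Sub-sampling pattern}
In Theorem \ref{thm:main} each frame determines its image by analytic continuation. On a pixel grid this is no longer so. We now consider an $N\times N$ image with $N\geq2$ and $\rho\ge0$, and a divisor $s$ of $N$. As in \cite{DHP}, frame $\ell$ records those rows of the discrete Fourier transform whose index is congruent to $\ell$ modulo $s$. The pulses are $R_\ell=R_x(\alpha_\ell)$, with unknown flip angles $\alpha_\ell\in(0,\pi)$ that are the same for all pixels.

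A \emph{group} consists of $s$ pixels $r_0,\dots,r_{s-1}$ of one column, at spacing $N/s$. Put $\omega=e^{-2\pi\ii/s}$. Knowing frame $\ell$ is equivalent to knowing $\sum_j\omega^{j\ell}X_\ell(r_j)$ for every group. For a set $\Gamma$ of groups and a real function $f$ on the pixels, define
\[
\br f_\ell=\Big(\sum_{j=0}^{s-1}\omega^{j\ell}(\rho bf)(r_j)\Big)_{\text{groups in }\Gamma},
\]
and regard it as a \emph{real} vector in $\R^{2|\Gamma|}$. For complex $f$ put $\br f_\ell=\br{\re f}_\ell+\ii\br{\im f}_\ell\in\C^{2|\Gamma|}$. We write $\br{\cdot}^\sim_\ell$ when $\rho b$ is replaced by $\tilde\rho\tilde b$.

The magnetization has the form $M_\ell=(0,\im\mu_\ell,\re\mu_\ell)^\top$, where $\mu_0=-1$ and
\begin{equation}\label{eq:mu}
\mu_\ell=a\re(e^{\ii\alpha_\ell}\mu_{\ell-1})+d+\ii\, b\im(e^{\ii\alpha_\ell}\mu_{\ell-1}).
\end{equation}
The data that belong to $\Gamma$ are therefore equivalent to the vectors
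\begin{equation}\label{eq:Y}
Y_\ell=W_\ell\begin{pmatrix}\cos\alpha_\ell\\ \sin\alpha_\ell\end{pmatrix},\qquad W_\ell=\big(\br{\im\mu_{\ell-1}}_\ell,\ \br{\re\mu_{\ell-1}}_\ell\big).
\end{equation}

\begin{assumption}\label{ass:epi}
There is a set $\Gamma$ of two groups such that, for every $\ell$, the vectors $\br1_\ell,\br b_\ell$ are linearly independent, the vectors $\br a_\ell,\br{ab}_\ell$ are linearly independent, and $\br d_\ell\ne0$.
\end{assumption}

\begin{remark}
For a given $\Gamma$, these conditions fail on an algebraic set of values $(\rho,a,b)$. They hold if each of the two groups has exactly one non-empty pixel and these two pixels differ in $T_2$. So the algebraic set is proper, and Assumption \ref{ass:epi} holds for almost every object.
\end{remark}

\subsection{Uniqueness from $O(s)$ frames}

\begin{theorem}\label{thm:epi}
Let Assumption \ref{ass:epi} hold and let $L\ge19s+3$. Then for almost every $\alpha\in(0,\pi)^L$ the following is true. If $\tilde\rho\ge0$, $\tilde\theta$ and $\tilde\alpha\in(0,\pi)^L$ produce the same sub-sampled data as $\rho$, $\theta$ and $\alpha$, then $\tilde\alpha=\alpha$, $\tilde\rho=\rho$, and $\tilde\theta=\theta$ wherever $\rho>0$.
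\end{theorem}

\begin{proof}
Let $\Bbbk\subset\C$ be the algebraic closure of the field generated by all true values of $\rho,a,b$. Take flip angles that are independent over $\Bbbk$. We may assume that $\tilde a=\tilde b=1/2$ wherever $\tilde\rho=0$. Let $\xi$ be the list of values of $\tilde\rho,\tilde a,\tilde b$ on the groups in $\Gamma$. Define $t$, $K_\ell$ and free pulses as in the proof of Proposition \ref{prop:core}. Again at most $t$ pulses are not free. The fields $K_\ell$ are closed under complex conjugation.

Evaluate at the sequence \eqref{eq:special} with a small angle $\alpha\neq0$, and use Assumption \ref{ass:epi} and independence. This shows that $W_\ell$ has rank two for $\ell\ge2$. It also shows that $\br{a\mu_{\ell-2}}_\ell$ has linearly independent real and imaginary parts for $\ell\ge3$. Since $Y_1=-\br1_1\sin\alpha_1$, we have $Y_\ell\ne0$ for all $\ell$. Hence $\tilde Y_\ell=Y_\ell$ is a non-trivial equation for $\tilde\alpha_\ell$, and by induction $\tilde\alpha_\ell$ lies in $K_\ell$.

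\smallskip\noindent\emph{Step 1: one free pulse.}
Let $\ell\ge2$ be free. The condition that $Y_\ell$ lies in the range of $\tilde W_\ell$ is linear over $K_{\ell-1}$, so it holds identically in $\alpha_\ell$. Thus $\tilde W_\ell$ has rank two, and $W_\ell=\tilde W_\ell O$ for a real $2\times2$ matrix $O$ over $K_{\ell-1}$. By \eqref{eq:Y}, $O$ maps $(\cos\alpha_\ell,\sin\alpha_\ell)^\top$ to $(\cos\tilde\alpha_\ell,\sin\tilde\alpha_\ell)^\top$. The image has length one, again identically in $\alpha_\ell$, so $O$ is orthogonal. Therefore
\begin{equation}\label{eq:one}
\tilde W_\ell\tilde W_\ell^\top=W_\ell W_\ell^\top,\qquad \tilde\alpha_\ell=\pm\alpha_\ell+\gamma_\ell\ \text{ for an angle $\gamma_\ell$ in }K_{\ell-1}.
\end{equation}

\smallskip\noindent\emph{Step 2: two free pulses.}
Let $\ell\ge3$, let $\ell-1$ and $\ell$ be free, and write $\vartheta=\alpha_{\ell-1}$. By \eqref{eq:mu},
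\[
W_\ell=\big(\im(e^{\ii\vartheta}V),\ \re(e^{\ii\vartheta}U)+E\big),\qquad U=\br{a\mu_{\ell-2}}_\ell,\quad V=\br{b\mu_{\ell-2}}_\ell,\quad E=\br d_\ell .
\]
By \eqref{eq:one} for the pulse $\ell-1$, the matrix $\tilde W_\ell$ has the same form, with the same $\vartheta$ and with vectors $\tilde U,\tilde V,\tilde E$ over $K_{\ell-2}$, the last of them real. Regard all vectors as linear forms in four variables. The first identity in \eqref{eq:one} is then an equality of quadratic forms, and it holds identically in $\vartheta$. Its Fourier coefficients give
\[
EU=\tilde E\tilde U,\qquad U^2-V^2=\tilde U^2-\tilde V^2,\qquad
U\overline U+V\overline V+2E^2=\tilde U\overline{\tilde U}+\tilde V\overline{\tilde V}+2\tilde E^2 .
\]
We have $E\ne0$, and $U$ is not a multiple of a real form. Unique factorization of polynomials thus gives $\tilde E=\kappa E$ and $\tilde U=U/\kappa$ with $\kappa$ real. Hence $(V-\tilde V)(V+\tilde V)=(1-\kappa^{-2})U^2$.

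If $\kappa^2\ne1$, then $V$ and $\tilde V$ are multiples of $U$. The third identity then shows that $U$ divides $E^2$, which is false. So $\kappa=\pm1$ and $\tilde V=\pm V$. The columns of $\tilde W_\ell$ and $W_\ell$ therefore agree up to sign. As $\alpha_\ell,\tilde\alpha_\ell\in(0,\pi)$, we conclude that
\begin{equation}\label{eq:signs}
\sin\tilde\alpha_\ell=\sin\alpha_\ell,\qquad\cos\tilde\alpha_\ell=\epsilon_\ell\cos\alpha_\ell,\qquad\epsilon_\ell=\pm1 .
\end{equation}

\smallskip\noindent\emph{Step 3: three free pulses.}
Call $\ell\in\{4,\dots,L\}$ \emph{good} if $\ell-2$, $\ell-1$ and $\ell$ are free. For good $\ell$, \eqref{eq:one} and \eqref{eq:signs} show that both sides of $Y_\ell=\tilde Y_\ell$ are trigonometric polynomials in $\alpha_{\ell-2},\alpha_{\ell-1},\alpha_\ell$ over $K_{\ell-3}$. They therefore agree identically. Taking the mean over $\alpha_{\ell-2}$ replaces $\mu_{\ell-2}$ by $d$, and $\tilde\mu_{\ell-2}$ by $\tilde d$. It turns $Y_\ell$ into
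\[
\br{bd}_\ell\sin\alpha_{\ell-1}\cos\alpha_\ell+\big(\br{ad}_\ell\cos\alpha_{\ell-1}+\br d_\ell\big)\sin\alpha_\ell,
\]
and similarly for $\tilde Y_\ell$. Comparing coefficients gives
\begin{equation}\label{eq:moments}
\br{\tilde d}^\sim_\ell=\br d_\ell,\qquad\br{\tilde a\tilde d}^\sim_\ell=\epsilon_{\ell-1}\br{ad}_\ell,\qquad\br{\tilde b\tilde d}^\sim_\ell=\epsilon_\ell\br{bd}_\ell .
\end{equation}

\smallskip\noindent\emph{Step 4: all pulses are free.}
Let $J$ be the number of residue classes modulo $s$ that contain no good index. Put $F=\tilde\rho\tilde b\tilde d$. The restrictions of $F$, $\tilde aF$ and $\tilde bF$ to the two groups are six vectors of length $s$, and $\xi$ is a rational function of their entries. By \eqref{eq:moments}, each of them has at most $J$ discrete Fourier coefficients outside $\Bbbk$. Hence $t\le6J$.

On the other hand, every residue class has at least $19$ members in $\{4,\dots,L\}$, and a pulse that is not free prevents at most three indices from being good. So $19J\le3t\le18J$. It follows that $J=0$ and $t=0$.

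\smallskip\noindent\emph{Step 5: the signs and the flip angles.}
Now \eqref{eq:signs} holds for all $\ell\ge3$. Put $n=19s$. The equation $Y_n=\tilde Y_n$ holds identically in $\alpha_3,\dots,\alpha_n$. For $4\le i\le n-1$, take the mean over $\alpha_{i-1}$ and compare the coefficients of $\cos\alpha_i\cdots\cos\alpha_{n-1}\sin\alpha_n$. This gives
\[
\br{a^{n-i}d}_n=\epsilon_i\cdots\epsilon_{n-1}\,\br{\tilde a^{n-i}\tilde d}^\sim_n .
\]
Since $\omega^n=1$, both brackets have non-negative entries, and the first is not zero. So $\epsilon_i=1$ for $4\le i\le n-1$. The indices $5\le\ell\le n-1$ cover all residues. By \eqref{eq:moments} and Fourier inversion, on the groups in $\Gamma$ we have $\tilde\rho=\rho$, and $\tilde\theta=\theta$ where $\rho>0$.

The first frame now gives $\sin\tilde\alpha_1=\sin\alpha_1$. We have $W_2=(-\br b_2\sin\alpha_1,\ \br d_2-\br a_2\cos\alpha_1)$. So the first identity in \eqref{eq:one} for $\ell=2$ reduces to
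\[
(\cos\tilde\alpha_1-\cos\alpha_1)\,\br a_2\,\br d_2=0,
\]
read as a product of linear forms. Hence $\tilde\alpha_1=\alpha_1$. Inductively $\tilde W_\ell=W_\ell$ for $\ell\geq2$, and as this matrix has rank two, $\tilde\alpha_\ell=\alpha_\ell$.

\smallskip\noindent\emph{Step 6: the remaining pixels.}
Replace $\Gamma$ by any single group, and redefine $\xi$, $t$ and $K_\ell$ accordingly. Since $\tilde\alpha=\alpha$, the argument of Step 3 applies without Steps 1 and 2. It gives \eqref{eq:moments} with positive signs for every good index. As in Step 4, every residue class contains a good index. Fourier inversion completes the proof.
\end{proof}

The data consist of $2LN^2/s$ real numbers, while the object has $3N^2$ real parameters. Uniqueness for almost every object thus requires $L\ge3s/2$ even if the flip angles are known. Not knowing them costs at most a constant factor in the number of frames.

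\section{Concluding remarks}
Within the discrete Bloch model, and for generic pulses, the calibration that qMRI needs is contained in the data as soon as the tissue is less regular than the field. This suggests treating the rotations as additional unknowns in integrated models such as \eqref{eq:intro}.

The results have clear limits. The model has one compartment per point, instantaneous pulses and a known constant repetition time. The exceptional null sets of pulses may depend on the object. Theorems \ref{thm:main} and \ref{thm:epi} concern exact data, and the former relies on unique continuation. Stability is proved for two tissues, with a constant that we have not estimated, and we have not tested a numerical method. Two borderline cases remain open: global uniqueness from six frames, and relaxation maps for which $a$ and $b$ are quotients of analytic functions without being analytic.

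\appendix
\section*{Appendix: The linearized recursion}
We show that, in the setting of Theorem \ref{thm:two}, the system \eqref{eq:lin} for $1\le\ell\le L-1$ forces $\dot\xi=0$. Suppose not. The system is linear, so we may scale one coordinate of $\dot\xi$ to one. Define $t$, $K_\ell$, free pulses and $f_\ell$ as in the proof of Proposition \ref{prop:core}, with $\dot\xi$ in place of $\xi$. Now $t\le4$. From $\dot v_j=\dot H^{jj}_{\ell-1}/(2w_j)$ we see that $\dot H_\ell$ has entries in $K_\ell$. With $w^\perp=(-w_2,w_1)^\top$, the first equation in \eqref{eq:lin} implies
\begin{equation}\label{eq:perp}
(w^\perp)^\top\dot H_{\ell-1}\,w^\perp=0 .\tag{A.1}
\end{equation}

\subsubsection*{Design (A)}
We only use that $L-1\ge2t+3$. As before, there are free pulses $\ell$ and $\ell+1$ with $2\le\ell\le L-2$. For each of them \eqref{eq:perp} holds identically in the flip angle. By \eqref{eq:w} and Lemma \ref{lem:nondeg}, this gives $\dot H_{\ell-1}=\dot H_\ell=0$, and so $\dot v=0$ at the pulse $\ell$. Comparing coefficients in the second equation of \eqref{eq:lin}, as we did in \eqref{eq:entry}, yields
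\[
\dot B=\dot aa^\top+a\dot a^\top,\qquad\dot ad^\top+a\dot\delta^\top=0,\qquad\dot B\bullet G_{\ell-1}+\dot\delta d^\top+d\dot\delta^\top=0 .
\]
The second identity gives $\dot a=\kappa a$ and $\dot\delta=-\kappa d$. The other two then give
\[
\kappa\big(\diag(a)\,G_{\ell-1}\diag(a)-dd^\top\big)=0 .
\]
Since $G_{\ell-1}$ has rank two, $\kappa=0$. Hence $\dot a$, $\dot\delta$ and $\dot B$ vanish, and so $\dot\xi=0$. This is a contradiction.

\subsubsection*{Design (B)}
It suffices to prove $t\le1$, since we can then adjoin the $\chi_\ell$ to $\Bbbk$ and use the previous case. Suppose that $\dot H_\ell=0$ and $w_j\notin K_{\ell-1}$. The diagonal of \eqref{eq:lin} reads
\[
b_j\dot b_j\big(G^{jj}_{\ell-1}-w_j^2\big)+(a_jw_j+d_j)\Big(\dot a_jw_j+\frac{a_j\dot H^{jj}_{\ell-1}}{2w_j}+\dot\delta_j\Big)=0 .
\]
The coefficients of $w_j^{-1}$, $w_j^2$ and $w_j$ give
\begin{equation}\label{eq:lintight}
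\dot v_j=0,\qquad b_j\dot b_j=a_j\dot a_j,\qquad a_jd_j\dot\nu=(a_j-d_j)\dot a_j .\tag{A.2}
\end{equation}
If this holds for both $j$, then $\dot\xi$ lies in a subspace of dimension at most two that is defined over $\Bbbk$. As one coordinate of $\dot\xi$ equals one, we then have $t\le1$. It remains to find $\ell\leq L-1$ satisfying \eqref{eq:goal} with $\dot H$ in place of $H$.

Consider the inequalities \eqref{eq:count} with $\dot H$ in place of $H$, for $\ell\le L-1$. Their right-hand sides sum to at least $L-2\ge5>t$, so one of them fails. Failure at $\ell=1$ gives \eqref{eq:goal}. For $\ell\ge2$, equation \eqref{eq:perp} shows that $\dot H_{\ell-1}\ne0$ implies $f_\ell\ge1$. So failure means that $\dot H_\ell=0$, and that either $f_\ell=0$, or $f_\ell=1$ and $\dot H_{\ell-1}\ne0$. The first case gives \eqref{eq:goal}.

In the second case we may assume $w_1\notin K_{\ell-1}$, so that $\dot v_1=0$ by \eqref{eq:lintight}. If $w_2$ were in $K_{\ell-1}$, then so would be $\dot v_2$. The relation $\dot H^{12}_{\ell-1}=w_1\dot v_2$ would then force $\dot v=0$ and $\dot H_{\ell-1}=0$. Hence \eqref{eq:goal} holds in this case as well.\qed

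\end{document}
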